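# ON THE BEST STOPPING RULE FOR NORMAL APPROXIMATION IN SEQUENTIAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator $f_T(t)=T^{-1}\sum_{j\le T}h_j^{-1}K((t-X_j)/h_j)$, with $h_j=j^{-\lambda}$ and $1/5<\lambda<1$, is considered. Its uniform distance from normality is minimized over randomized stopping rules $T$ that do not depend on the density $f$. The kernel is bounded, centered and compactly supported, with a smooth nonconstant piece. Known bounds are assumed for $f$, for $f''$ and, near $t$, for $1/f$. It is shown that for large $n$ a single rule, equal to $n$ with probability tending to one, makes the normed error **exactly** standard normal for all these densities. Such a rule must have infinite mean for some of them. Among rules taking at least $n$, and on average $O(n)$, observations, the best order is $n^{-(5\lambda-1)/2+o(1)}$. Its exponent approaches $2$, whereas that of the earlier bounds approaches $1/3$. This order is derived from a general theorem on sums of bounded, sufficiently unequal summands under Cramér's condition, for which a two-stage rule cancels every term of the Edgeworth expansion.

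*Key words and phrases.* Random central limit theorem, Berry–Esseen inequality, two-stage sampling, Skorokhod embedding, Wolverton–Wagner estimator.

## 1. Introduction

The purpose of this paper is to determine how close to normal a sequential kernel estimator can be made by the choice of its stopping rule alone. Let $X_1,X_2,\dots$ be i.i.d. with density $f$, fix $t\in\mathbf R$, and let

$$f_k(t)=\frac1k\sum_{j=1}^kY_j,\qquad Y_j=h_j^{-1}K((t-X_j)/h_j),\qquad h_j=j^{-\lambda},\tag{1.1}$$

be the estimator of Wolverton and Wagner [16]. With $\sigma_k^2=\operatorname{Var}f_k(t)$, define

$$\Delta_f(T)=\sup_x\big|\Pr(f_T(t)-f(t)\le x\sigma_T)-\Phi(x)\big|.\tag{1.2}$$

Carroll [3] proved a central limit theorem for the randomly indexed estimator, and Isogai [7] and Basu and Sahoo [1] obtained rates. Fotopoulos [5], adapting the work of Landers and Rogge [10], allowed $T_n/n$ to have a random limit. He also set the goal of finding stopping rules for which (1.2) is as small as possible. His bound, stated for $\lambda>1/3$, is at best of the order of the Lyapunov ratio $n^{-(1-\lambda)/2}$, and this leads to the order $n^{-1/3+\nu}$, $\nu>0$. Arguments of this type treat the random index as a perturbation, so they cannot improve on the fixed-sample rate.

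Here the index is used to remove the error, while the estimator and the norming are left unchanged. Under the conditions on $K$ and $f$ listed in Section 4, and for $1/5<\lambda<1$, we obtain two answers.

(a) For large $n$, one rule gives $\Delta_f(T_n)=0$ for every $f$ in the class. When $\lambda=1/3$, it goes beyond $n$ observations with probability $O(n^{-1/3})$.

(b) If $T_n\ge n$ and $ET_n=O(n)$ are required, the best uniform order is $n^{-(5\lambda-1)/2+o(1)}$. Two stages suffice to attain it.

The reason for (b) is that (1.1) depends on the order of the observations. Contrasts between early and late observations have mean zero for every $f$, yet they are correlated with the estimation error. If the probability of a second stage depends on a product of $r$ such contrasts, the law of the error changes, to first order, by the $r$-th Hermite term. The same device works for other sums of unequal summands. For weighted means we locate the threshold at which it starts to work.

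Earlier improvements of normal approximation use other means. Edgeworth inversion and bias correction (Hall [6]; Calonico, Cattaneo and Farrell [2]) alter the statistic or its critical values. Klartag and Sodin [9] reach the order $1/n$ by choosing signed weights. Stein [15] obtains an exact pivot by two-stage sampling from a normal population. Rost [14] produces a prescribed law by stopping a Markov process whose law is known. Keane and O'Brien [8] and Li and Liu [11] produce exact laws under an unknown parameter, but they are free to design the output. We know of no earlier result in which stopping alone does this for a prescribed estimator over a nonparametric class.

Several ideas are borrowed. The proof of (a) draws on the filling scheme of [14] and on the repeated estimation of a remainder in [8]. The term-by-term correction in (b) is modelled on [6]. The lower bounds use Woodroofe's averaging over the parameter [17, 18] and a two-point argument as in Farrell [4].

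Throughout, a *rule* is an a.s. finite stopping time based on the observations and on independent auxiliary uniform variables. It may depend on the class of laws considered, but not on the true law. We write $Pg=\int g\,dP$, $\Phi G=\int G\,d\Phi$ and $\varphi=\Phi'$. The letters $c,C$ denote positive constants which may change between appearances. All constants and $O$-terms are uniform over the class of laws.

Section 2 states the results for sums, and Section 3 proves them. The kernel estimator is treated in Section 4. The auxiliary lemmas are collected in Section 5.

## 2. The Best Order of Approximation for $S_{T_n}$

Let the $X_j$ be i.i.d. with an unknown law $P$ in a class $\mathcal M$. For each $n$ we are given an integer $N\in(n,2n]$, real measurable functions $w_1,\dots,w_N$, and numbers $L\in[n^{-1/2},1]$ and $\eta\in(0,1]$. None of these depends on $P$. Put

$$S_k=\sum_{j\le k}(w_j(X_j)-Pw_j),\qquad s_k^2=\operatorname{Var}S_k,\qquad \varepsilon=\frac{N-n}{n},\qquad h=\frac1{nL^2}.$$

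The following conditions are to hold for all large $n$ and all $P\in\mathcal M$.

**C1:** $|w_j|\le CL$ and $P|w_j|\le CLh$ for $j\le N$.

**C2:** $|Pe^{i\omega w_j}|\le1-cn^{-1}\min(\omega^2,L^{-2})$ for $n/2<j\le N$ and $\omega\in\mathbf R$.

**C3:** There are at least $cn$ disjoint pairs $(j,j')$ in $\{1,\dots,n\}$, not depending on $P$, for which $d=w_j-w_{j'}$ satisfies
$$|d|\le C\eta L,\qquad P|d|\le C\eta Lh,\qquad \operatorname{Var}d(X_1)\ge c\eta^2/n.$$

**C4:** $L\le\delta\eta^3$, where $\delta=n^{-\kappa}\varepsilon$ and $\kappa>0$ is fixed.

Thus the Lyapunov ratio is $O(L)$, C2 is Cramér's condition, and $\eta$ measures how unequal the summands are. We also allow a shift $e=Pg_0$, with $g_0$ not depending on $P$, such that

$$|g_0|\le C\frac{(\delta\eta)^2}{Lh},\qquad P|g_0|\le C\frac{(\delta\eta)^2}{L},\qquad |Pg_0|\le C\delta\eta.\tag{2.1}$$

The main case is $e=0$.

**Theorem 1.** *Under C1–C4 and (2.1), there are rules $T_n$ with values in $\{n,N\}$ such that, for every $q>0$,*

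$$\sup_{P\in\mathcal M}\sup_x\big|\Pr(S_{T_n}+e\le xs_{T_n})-\Phi(x)\big|=O(n^{-q}).\tag{2.2}$$

The next theorem shows that C4 is sharp, apart from the factor $n^{-\kappa}$.

**Theorem 2.** *Let $\mathcal M$ consist of the laws on $[0,1]$ with density between $1/2$ and $2$. Let $w_j(x)=n^{-1/2}c_jx$, where $|c_j-1|\le\eta$ and $0\le\eta\le1/2$.*

(i) *If $c_j=1+(-1)^j\eta$ and $\varepsilon\eta^3\ge n^{\kappa-1/2}$ for some fixed $\kappa>0$, then there are rules $T_n\in\{n,N\}$ satisfying (2.2) with $e=0$.*

(ii) *For any such weights $c_j$, every rule with $n\le T\le N$ satisfies*

$$\sup_{P\in\mathcal M}\sup_x|\Pr(S_T\le xs_T)-\Phi(x)|\ge cn^{-1/2}-C(\varepsilon\eta^3+\varepsilon n^{-1/2}+n^{-1}).$$

Two remarks may help in reading these statements.

(i) Take alternating weights, with $\varepsilon\asymp n^{-a}$, $a>0$, and $\eta\asymp n^{-b}$. If $a+3b>1/2$, no rule in the window improves the order $n^{-1/2}$. If $a+3b<1/2$, the error can be made smaller than every power of $n$.

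(ii) For the ordinary sample mean, no rule with $n\le T\le n+o(n)$ improves the Berry–Esseen order. Weights $1\pm n^{-b}$ with $0<b<1/6$ remove this obstruction, although they inflate the variance only by a factor $1+O(n^{-2b})$.

## 3. Proofs

We need a class of functionals of $P$ that can be estimated well and is stable under repeated correction. All objects below depend on $n$. Sums are finite, and the real coefficients $c_\alpha$ do not depend on $P$.

* A *probe* is a function $g$ with $|g|\le1/h$ and $P|g|\le1$ for all $P\in\mathcal M$.
* A functional is *simple* if it equals $\sum_\alpha c_\alpha\prod_{i\le B}Pg_{\alpha i}$, with probes $g_{\alpha i}$ and $B+\sum|c_\alpha|=O(1)$. For a family of simple functionals this bound is understood to be uniform.
* With $\Lambda=\delta\eta/L\ge1$, an *atom* is a functional $\Lambda v$, with $v$ simple and $|\Lambda v|\le1$ on $\mathcal M$.
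* A functional is *elementary* if it equals $\sum_\alpha c_\alpha\prod_{i\le D}v_{\alpha i}$, with atoms $v_{\alpha i}$ and $D+\sum|c_\alpha|=O((\log n)^C)$ for some $C$.

The constant $1$ is a probe and an atom. Every simple functional is a bounded multiple of an atom.

Let $\mathcal A$ consist of the functionals which, for every $q$, are within $O(n^{-q})$ of an elementary functional. Let $\mathcal B$ consist of the functions $p(P,\omega)$ on $|\omega|\le\log n$ which, for every $q$, can be written as

$$p=\sum_{r=0}^Ra_r(P)(i\eta\omega)^r+O(n^{-q}),$$

with $a_r$ elementary and $R$ independent of $n$. Both classes are real algebras, their members are bounded by powers of $\log n$, and $\mathcal A\subset\mathcal B$. Note also that $n^{-1/2}\le L\le\delta\le n^{-\kappa}$.

Discard pairs in C3, if necessary, so that at most $n/16$ remain. Call the unpaired indices in $(n/2,n]$ *reserved*. There are at least $n/4$ of them. A statistic is *admissible* if it depends only on the $X_j$ with $j\le n$ not reserved.

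**Proof of Theorem 1.** It suffices to construct rules for each fixed $q$, since $q$ may then be allowed to increase slowly with $n$. Put $Z_k=(S_k+e)/s_k$ and $\rho=s_n/s_N$. By Lemma 2,

$$Ee^{i\omega Z_k}=e^{-\omega^2/2}(1+p_k(\omega)),\qquad p_k\in\delta\mathcal B,\quad k\in\{n,N\}.$$

By Lemmas 1 and 2, $\rho\in\mathcal A$, so $\mathcal B$ is stable under $\omega\mapsto\rho\omega$. For fixed $r\ge1$, the functional $(s_N^{2r}-s_n^{2r})/\varepsilon$ is simple and bounded below. Hence

$$\frac{\varepsilon}{1-\rho^r}=\frac{(1+\rho^r)s_N^{2r}}{(s_N^{2r}-s_n^{2r})/\varepsilon}\in\mathcal A.\tag{3.1}$$

For admissible $u$, write $\tilde u(\omega)=E(ue^{i\omega Z_n})/Ee^{i\omega Z_n}$. Independence gives

$$E\big[(\tfrac12-u)e^{i\omega Z_n}+(\tfrac12+u)e^{i\omega Z_N}\big]=e^{-\omega^2/2}(1+\mathcal E_u(\omega)),\tag{3.2}$$

where

$$\mathcal E_u(\omega)=\tfrac12(p_n(\omega)+p_N(\omega))+(1+p_N(\omega))\tilde u(\rho\omega)-(1+p_n(\omega))\tilde u(\omega).$$

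In particular $\mathcal E_u(0)=0$. We claim that for each fixed $m\ge0$ there is an admissible $u_m$ such that

$$\|u_m\|_p=O(n^{-\kappa/2})\ \text{ for every }p<\infty,\qquad \mathcal E_{u_m}\in\delta n^{-\kappa m}\mathcal B+O(n^{-q}).\tag{3.3}$$

Take $u_0=0$. Given $u_m$, write

$$\mathcal E_{u_m}=\delta n^{-\kappa m}\sum_{r=1}^Ra_r(i\eta\omega)^r+O(n^{-q}).$$

The constant term has been absorbed in the remainder, because $\mathcal E_{u_m}(0)=0$. By (3.1) and Lemma 3 there are admissible $u^{(r)}$, each of whose moments is bounded by a power of $\log n$, such that

$$\tilde u^{(r)}\in\frac{\varepsilon a_r}{1-\rho^r}(i\eta\omega)^r+\delta\mathcal B+O(n^{-q}).$$

Set $u_{m+1}=u_m+n^{-\kappa(m+1)}\sum_ru^{(r)}$. Then

$$\mathcal E_{u_{m+1}}-\mathcal E_{u_m}\in-\varepsilon n^{-\kappa(m+1)}\sum_{r=1}^Ra_r(i\eta\omega)^r+\delta n^{-\kappa(m+1)}\mathcal B+O(n^{-q}).$$

Since $\varepsilon n^{-\kappa}=\delta$, the leading terms cancel, and (3.3) follows by induction.

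Take $m>q/\kappa$, and let $u^*$ be the projection of $u_m$ on $[-1/2,1/2]$. After $n$ observations, continue to $N$ with probability $1/2+u^*$, and otherwise stop. This defines $T_n$. We have $E|u_m-u^*|\le2^{p-1}E|u_m|^p=O(n^{-q})$ for large $p$. Thus (3.2) and (3.3) yield

$$Ee^{i\omega Z_{T_n}}-e^{-\omega^2/2}=O(n^{-q})\tag{3.4}$$

for $|\omega|\le\log n$.

For larger $|\omega|$, condition on the auxiliary variable and on all observations other than the reserved ones. This fixes $T_n$, so C2 gives

$$|Ee^{i\omega Z_{T_n}}|\le\exp\{-c\min(\omega^2,L^{-2})\}.$$

Hence (3.4) holds for all $\omega$. Its left side is also $O(|\omega|)$, since $E|Z_{T_n}|\le E|Z_n|+E|Z_N|\le C$. Esseen's smoothing inequality [12, Ch. V] now bounds the uniform distance by

$$C\int_0^{n^q}\min(\omega,n^{-q})\frac{d\omega}{\omega}+Cn^{-q}=O(n^{-q}\log n).$$

As $q$ is arbitrary, Theorem 1 is proved. ∎

**Proof of Theorem 2.** In part (i), C1–C4 hold with $L=n^{-1/2}$, $h=1$ and the pairs $(2j-1,2j)$.

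For (ii), consider the densities $e^{\theta x-\psi(\theta)}$ on $[0,1]$, and put $\sigma^2=\psi''$. Let $\theta$ range over a compact interval $\Theta\subset[0,1/2]$ on which $\psi'''\ne0$. These laws belong to $\mathcal M$. Let $\pi$ be a $C^1$ probability density on $\Theta$ vanishing at its endpoints.

Choose an odd $G\in C_c^\infty(\mathbf R)$ with $\Phi G'=0$ and $\Phi G'''\ne0$. Put $H(z)=G''(z)-zG'(z)$. Then $H$ is odd and $\Phi H'=-\Phi G'=0$.

Write $Z_k=S_k/s_k$. The third cumulant of $Z_n$ has constant sign on $\Theta$ and is of exact order $n^{-1/2}$. By (5.1) and Fourier inversion,

$$\Big|\int E_\theta G(Z_n)\,\pi(\theta)\,d\theta\Big|\ge cn^{-1/2}-Cn^{-1}.\tag{3.5}$$

Let $\tau_k=c_{k+1}^2/\sum_{j\le k+1}c_j^2=O(1/n)$. Then $Z_{k+1}$ is $(1-\tau_k)^{1/2}Z_k$ plus an independent centered variable, which has variance $\tau_k$ and is $O(n^{-1/2})$. Taylor's formula gives

$$E_\theta G(Z_T)-E_\theta G(Z_n)=\sum_{k=n}^{N-1}\frac{\tau_k}2E_\theta[I(T>k)H(Z_k)]+O(\varepsilon n^{-1/2}).\tag{3.6}$$

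Fix $k$. Let $\bar c$ and $\|c\|$ be the mean and the Euclidean norm of $(c_1,\dots,c_k)$. Then $Z_k=\alpha V+W$, where

$$V=\frac{\sum_{j\le k}(X_j-\psi'(\theta))}{\sigma\sqrt k},\qquad W=\frac{\sum_{j\le k}(c_j-\bar c)X_j}{\sigma\|c\|},\qquad \alpha=\frac{\bar c\sqrt k}{\|c\|}=1+O(\eta^2).$$

Here $W$ is centered, and $E_\theta|W|^3\le C\eta^3$ by Hoeffding's inequality.

Put $\bar H(w)=\int H(\alpha v+w)\varphi(v)\,dv$. This function is odd, has a bounded third derivative, and satisfies $\bar H'(0)=O(\eta^2)$. Therefore $E_\theta|\bar H(W)|\le C\eta^3$. Next let

$$J(v,w)=\frac1{\varphi(v)}\int_{-\infty}^v(H(\alpha x+w)-\bar H(w))\varphi(x)\,dx.$$

Then $\partial_vJ-vJ=H(\alpha v+w)-\bar H(w)$. By the Gaussian tail bound, $J$ and its first derivatives are bounded.

The likelihood $\ell_\theta$ of $X_1,\dots,X_k$ satisfies $\partial_\theta\ell_\theta=\sigma\sqrt k\,V\ell_\theta$. Also $\partial_\theta V=-\sigma\sqrt k-V\sigma'/\sigma$ and $\partial_\theta W=-W\sigma'/\sigma$. Consequently,

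$$\partial_\theta\{\pi\sigma^{-1}J(V,W)\ell_\theta\}=\ell_\theta\big\{-\pi\sqrt k\,(H(Z_k)-\bar H(W))+O(1+|V|+|W|)\big\}.$$

The left side integrates to zero over $\Theta$. Multiply by $I(T>k)$, which does not involve $\theta$, and integrate over $\theta$, the data and the auxiliary variables. This gives

$$\Big|\int E_\theta[I(T>k)H(Z_k)]\,\pi(\theta)\,d\theta\Big|\le C(\eta^3+n^{-1/2}).\tag{3.7}$$

Since $\Phi G=0$, the quantity $|E_\theta G(Z_T)|$ is at most $\int|G'|$ times the uniform distance. Combining (3.5)–(3.7) completes the proof. ∎

## 4. The Best Order of Approximation for $f_{T_n}(t)$

For the kernel we assume:

**K1:** $K$ is bounded and measurable, vanishes outside $[-1,1]$, and satisfies $\int K=1$ and $\int uK(u)\,du=0$.

**K2:** On some open interval, $K$ is continuously differentiable and $K'\ne0$.

For the density, with a known constant $M$, we consider:

**F1:** $f\le M$ on $\mathbf R$, and $f\ge1/M$ on $I_t=[t-1,t+1]$.

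**F2:** $f$ is twice differentiable and $|f''|\le M$.

Let $\mathcal F_1$ be the class of densities satisfying F1, and $\mathcal F$ the class satisfying F1–F2. We suppose that some density $f^0$ satisfies F1–F2 with a constant smaller than $M$. Write $\mu_j=EY_j$, $\bar f_k(t)=Ef_k(t)$ and $L_k=(kh_k)^{-1/2}$.

**Theorem 3.** *Assume K1–K2.*

(i) *If $0<\lambda<1$ and $(1+\lambda)/2<\gamma<1$, there are rules $T_n\in\{n,n+\lceil n^\gamma\rceil\}$ such that, for every $q$,*

$$\sup_{f\in\mathcal F_1}\sup_x|\Pr(f_{T_n}(t)-\bar f_{T_n}(t)\le x\sigma_{T_n})-\Phi(x)|=O(n^{-q}).$$

(ii) *If $1/5<\lambda<1$ and $\nu>0$, there are $\gamma<1$ and rules $T_n\in\{n,n+\lceil n^\gamma\rceil\}$ such that*

$$\sup_{f\in\mathcal F}\Delta_f(T_n)=O(n^{-(5\lambda-1)/2+\nu}).$$

*For $\lambda<1/2$ one may take $\nu=0$.*

(iii) *Let $1/5<\lambda<1$ and let $n$ be large. For every $Q\ge1$, every rule with $\Pr_{f^0}(T\ge n/2)\ge1/2$ and $E_{f^0}T\le Qn$ satisfies*

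$$\sup_{f\in\mathcal F}\Delta_f(T)\ge cQ^{-2}n^{-(5\lambda-1)/2}.$$

**Proof.** Put $a_n=(n/h_n)^{1/2}$, $w_j(X_j)=Y_j/a_n$, $L=L_n$ and $\eta=1$, so that $h=h_n$. Condition C1 follows from K1 and F1.

The law of $h_jY_j$ dominates $2h_j/M$ times the law of $K(U)$, where $U$ is uniform on $[-1,1]$. By K2 the latter has an absolutely continuous component, so

$$1-|Ee^{i\xi K(U)}|\ge c\min(\xi^2,1).$$

This gives C2, and also $\sigma_k\asymp L_k$.

For C3, use the pairs $(j,2j)$ with $n/4<j\le n/2$. For $d=w_j-w_{2j}$,

$$Pd^2\ge\frac cn\int(K(u)-2^\lambda K(2^\lambda u))^2\,du,\qquad (Pd)^2\le\frac{Ch_n}n.$$

The integral is positive, because the two functions have different $L_2$ norms. The other requirements of C3 follow from C1. Finally, C4 holds with $\kappa=\gamma-(1+\lambda)/2$. Theorem 1 gives (i).

For $f\in\mathcal F$ we have $|\mu_j-f(t)|\le Ch_j^2$. If $\lambda<1/2$, the normed bias at times $n$ and $N$ is $O(nh_n^2/a_n)=O(n^{-(5\lambda-1)/2})$, so (ii) follows from (i).

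If $\lambda\ge1/2$, the bias of the early summands must be cancelled as well. Take a small $\kappa<(1-\lambda)/4$ and put

$$\gamma=1-\kappa,\qquad m=\lceil n^{1-4\kappa}\rceil,\qquad g_0=\sum_{j\le m}(w_j-w_m).$$

Then $\delta\asymp n^{-2\kappa}$, and C4 holds. Condition (2.1) follows from C1, from $m\le C\delta^2n$, and from $|Pg_0|\le Ca_n^{-1}\log n$. For $k\in\{n,N\}$,

$$\Big|\frac{f_k(t)-f(t)}{\sigma_k}-\frac{S_k+Pg_0}{s_k}\Big|=\frac{\big|\sum_{j\le k}(\mu_{\max(j,m)}-f(t))\big|}{a_ns_k}\le Cn^{-(5\lambda-1)/2+8\kappa\lambda}.$$

Theorem 1, with $8\kappa\lambda\le\nu$, gives (ii).

For (iii), fix a smooth $\psi$ supported in $[-1,1]$, with $\int\psi=0$ and $\psi(0)>0$. Take it so small that

$$f^1(x)=f^0(x)+b^2\psi((x-t)/b)$$

belongs to $\mathcal F$ for all $0<b\le1$. Let $b=c_1h_n/Q$, with $c_1\le1$ to be chosen. The Kullback–Leibler divergence per observation is $O(b^5)$. By Wald's identity and Pinsker's inequality, the two laws of the stopped sample differ in total variation by at most

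$$C(Qnb^5)^{1/2}=Cc_1^{1/2}b^2/L_n.$$

Let $Z^i=(f_T(t)-f^i(t))/\sigma_T(f^i)$ and $\Delta=\sup_f\Delta_f(T)$. We may assume $\Delta\le1/10$, and then $\Pr_{f^0}(T\ge n/2,\,|Z^0|\le2)\ge1/4$. Since $|f^1-f^0|\le Cb^2f^0$, we have $\sigma_k(f^1)/\sigma_k(f^0)=1+O(b^2)$ uniformly in $k$. As $b^2/L_n\le1$, it follows that

$$E_{f^0}\Phi(Z^1)\le E_{f^0}\Phi\Big(Z^0-\frac{b^2\psi(0)}{\sigma_T(f^0)}\Big)+Cb^2\le\frac12+\Delta-\frac{cb^2}{L_n}+Cb^2.$$

On the other hand, $E_{f^1}\Phi(Z^1)\ge1/2-\Delta$. Hence

$$2\Delta\ge(c-Cc_1^{1/2}-CL_n)\,b^2/L_n.$$

A small fixed $c_1$ gives (iii). ∎

We now drop the restriction on the expected sample size. Put

$$d_n=n^{-(1-\lambda)/2}+n^{-(5\lambda-1)/2},\qquad v_k^2=k^{-2}\Big(\int K^2\Big)\sum_{j\le k}h_j^{-1}.$$

**Theorem 4.** *Assume K1–K2 and $1/5<\lambda<1$. For every large $n$ there is a rule $T_n\ge n$ such that*

$$\Delta_f(T_n)=0\ \text{ for all }f\in\mathcal F,\qquad \sup_{f\in\mathcal F}\Pr(T_n\ne n)=O(d_n).$$

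*If $\lambda>1/3$ and $\int K^3\ne0$, the order $d_n$ is optimal: for large $n$ and each $f\in\mathcal F$, $\Delta_f(T)=0$ implies $\Pr(T\ne n)\ge cd_n$. The theorem also holds with $v_k\sqrt{f(t)}$ in place of $\sigma_k$.*

*Comments.* (i) For $\lambda\ge1/3$, these rules satisfy the conditions imposed on the random index in [5], with limit $T\equiv1$ and the smallest tolerance permitted there.

(ii) By Theorem 3(iii), every rule $T\ge n$ that is exact on $\mathcal F$ has $E_{f^0}T=\infty$ when $n$ is large.

**Proof.** Let $\sigma_k$ denote either norming, and put $Z_k=(f_k(t)-f(t))/\sigma_k$. The densities in $\mathcal F$ are uniformly Lipschitz, so the ratio of the two normings is $1+O(h_k)$. Moreover, $h_k\le d_k$ and $EZ_k=O(d_k)$.

The rule will stop only at a deterministic sequence of inspection times. We keep the density of the part already stopped strictly below $\varphi$ for every $f$, and make its total mass tend to one.

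*Step 1: estimating the error.* Since $\lambda>1/5$, we can fix $0<\gamma<\lambda$ so that $k'=\lceil k^{1-\gamma}\rceil$ satisfies $(k')^{-2/5}\le k^{-2\gamma}L_k$. Let $\theta_k$ be the ordinary kernel estimate of $f(t)$ from $X_1,\dots,X_{k'}$, with bandwidth $(k')^{-1/5}$, projected on $[1/M,M]$. Before projection its bias is $O((k')^{-2/5})$, and after projection its error is at most $M$. Bernstein's inequality therefore gives

$$\Pr(|\theta_k-f(t)|\ge x\sigma_k)\le C\exp(-ck^{4\gamma}x^2),\qquad x>0.\tag{4.1}$$

The statistic $\hat Z_k=(f_k(t)-\theta_k)/(v_k\sqrt{\theta_k})$ equals $\zeta_k(Z_k)$, where

$$\zeta_k(z)=\frac{\sigma_kz+f(t)-\theta_k}{v_k\sqrt{\theta_k}}.$$

By (4.1), outside an event of probability at most $C\exp(-ck^{2\gamma})$,

$$|\zeta_k(z)-z|\le Ck^{-\gamma}(1+|z|)\quad\text{for all }z.\tag{4.2}$$

Also $v_k\sqrt{\theta_k}\asymp\sigma_k$ always. Thus there is $C_0\ge1$ such that, for any $A$, the inequalities $|\zeta_k(z)|\le A$ and $|z|\ge C_0A$ imply $|\theta_k-f(t)|\ge\sigma_k|z|/2$.

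*Step 2: one inspection.* Fix a continuous $\chi:\mathbf R\to[0,1]$, not identically zero, with compact support in the interval of K2. Using fresh auxiliary variables, mark each $j\in(k/2,k]$ with probability $\chi((t-X_j)/h_j)$. Let $G_k$ be the event that there are at least $(4M)^{-1}kh_k\int\chi$ marks.

Let $g$ be chosen, using $X_1,\dots,X_{k'}$, from finitely many continuous functions with values in $[0,1]$ and support in $[-A,A]$. An *inspection at $k$* means that, if sampling has not yet stopped and $G_k$ occurs, we stop with probability $g(\hat Z_k)$. We always take $k$ so large that $k'\le k/2$ and that all earlier inspections precede $k'$.

Let $p_k$ be the continuous density of $\Pr(Z_k\in dz,\,G_k\mid X_1,\dots,X_{k'})$. The first $k'$ summands contribute a vanishing fraction of the variance. By Lemma 4, therefore, $p_k\le C$, and $\sup_z|p_k(z)-\varphi(z)|\to0$ in probability, uniformly in $f$. The measure $\Pr(T_n=k,\,Z_k\in dz)$ has density

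$$a(f,z)=E\big[I(T_n\ge k)\,g(\zeta_k(z))\,p_k(z)\big].\tag{4.3}$$

By Step 1,

$$a(f,z)\le C\exp(-ck^{4\gamma}z^2)\qquad\text{for }|z|\ge C_0A.\tag{4.4}$$

Give $\mathcal F$ the pseudometric $\sup_{I_t}|f-\tilde f|$. For fixed $k$, we claim that $a$ is uniformly continuous on $\mathcal F\times[-R,R]$ for every $R$. Our rule will treat all observations outside $I_t$ as one symbol. The law of finitely many such censored observations is Lipschitz in $f$ in total variation. The quantities $f(t)$ and $\sigma_k$ are Lipschitz as well. Next, the measure $\Pr(h_jY_j\in dy,\ j\text{ marked})$ has density

$$h_j\chi(u)f(t-h_ju)/|K'(u)|,\qquad y=K(u),\tag{4.5}$$

with $u$ in the interval of K2, and density zero at other $y$. This is bounded and uniformly continuous in $(f,y)$. The density of $\sum_{k'<j\le k}Y_j$ on $G_k$ is a finite sum, over the possible marked sets, of convolutions. Each convolution has one rescaled factor (4.5), and its other factors are subprobability measures which are Lipschitz in $f$ in total variation. The claim now follows from (4.3).

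*Step 3: the first inspection.* Take $k=n$. By Lemma 4, there is $C_1$ such that

$$\Big|\frac{Ep_n(z)}{\varphi(z)}-1\Big|\le y(z):=\frac{C_1d_n}{(1+z^2)\varphi(z)},\qquad |z|\le\log n.$$

Use $g=(1-4y)_+$, for which $A=O(\sqrt{\log n})$. When (4.2) holds, $y(\zeta_n(z))/y(z)\in[1/2,2]$ for $|z|\le\log n$. The exceptional probability, divided by $\varphi(\log n)$, is $o(d_n)$. On this range, therefore,

$$1-9y-o(d_n)\le\frac a\varphi\le(1+y)(1-2y)_++o(d_n)\le1-cd_n.$$

The last inequality holds because $y/d_n$ is bounded below. For $|z|>\log n$, (4.4) gives $a\le\varphi/2$. Since $\int y\varphi=O(d_n)$, we also obtain $\Pr(T_n=n)=1-O(d_n)$.

*Step 4: the later inspections.* Suppose that the inspections up to time $i$ have been defined, and write

$$\Pr(T_n\le i,\ Z_{T_n}\in dz)=(1-r(f,z))\varphi(z)\,dz.$$

Assume that $r_0\le r\le1$ for some number $r_0>0$, and that $r$ is uniformly continuous on each $\mathcal F\times[-R,R]$. Steps 2 and 3 establish this for $i=n$. Put

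$$\pi(f)=\Pr(T_n>i)=\int r(f,z)\varphi(z)\,dz\ge r_0.$$

Choose a continuous $\vartheta:\mathbf R\to[0,1]$, supported in some $[-A,A]$ with $A\ge1$, such that $\int(1-\vartheta)\varphi\le r_0/4$.

The class $\mathcal F$ is totally bounded in our pseudometric, and a histogram on $I_t$ with slowly shrinking cells is uniformly consistent. Let $\hat f$ be the member of a finite net of $\mathcal F$ nearest to the histogram of $X_1,\dots,X_{k'}$. Inspect at $k$ with

$$g(z)=\tfrac12\vartheta(z)\,r(\hat f,z).$$

If the net is fine enough and $k$ is then large enough,

$$\sup_{f\in\mathcal F,\ z\in\mathbf R}\Big|\frac{a(f,z)}{\varphi(z)}-\frac12\pi(f)\vartheta(z)r(f,z)\Big|\le\frac{r_0^2}8.\tag{4.6}$$

For $|z|\le C_0A$, this follows from (4.2), (4.3), the uniform continuity of $\vartheta r$, and the bounded convergence of $p_k$ to $\varphi$. For $|z|>C_0A$, it follows from (4.4).

The new remainder $r'=r-a/\varphi$ has the required continuity. By (4.6), it satisfies $r'\ge r/2-r_0^2/8\ge r_0/4$, so the construction can be continued. The new probability of not having stopped satisfies

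$$\pi'\le\pi-\frac\pi2\Big(\pi-\frac{r_0}4\Big)+\frac{r_0^2}8\le\pi-\frac{\pi^2}4.$$

These probabilities therefore tend to zero, and $T_n$ is a.s. finite. The law of $Z_{T_n}$ has total mass one and a density at most $\varphi$. Hence it is standard normal.

*Step 5: optimality.* Let $\lambda>1/3$ and $\int K^3\ne0$. Then $d_n\asymp L_n$, both $EZ_n$ and $h_n$ are $o(L_n)$, and the third cumulant of $Z_n$ is of exact order $L_n$. Lemma 4 gives

$$|\Pr(0\le Z_n\le1)-\Phi(1)+\Phi(0)|\ge cL_n.$$

If $Z_T$ is standard normal, the left side is at most $\Pr(T\ne n)$. ∎

The second norming involves $f$ only through $f(t)$, which gives the following.

**Corollary.** *Under K1–K2, for $1/5<\lambda<1$ and large $n$, there is a rule with $\Pr(T_n\ne n)=O(d_n)$ for which*

$$\{\theta\ge0:\ |f_{T_n}(t)-\theta|\le zv_{T_n}\sqrt\theta\}$$

*contains $f(t)$ with probability exactly $2\Phi(z)-1$, for all $z>0$ and all $f\in\mathcal F$.*

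## 5. Auxiliary Results

Lemmas 1–3 use the notation of Sections 2 and 3. Lemma 4 uses that of Section 4. We shall need Rosenthal's inequality [13]: for independent centered $\xi_j$ and $p\ge2$,

$$\Big\|\sum\xi_j\Big\|_p\le C_p\Big\{\Big(\sum E\xi_j^2\Big)^{1/2}+\Big(\sum E|\xi_j|^p\Big)^{1/p}\Big\}.$$

**Lemma 1.** *If $v$ is simple and $v\ge c$ on $\mathcal M$, then $v^s\in\mathcal A$ for every fixed real $s$.*

**Proof.** Let $v\le C$. Then $x=1-v/C$ is an atom with values in $[0,1-c/C]$. Truncate the binomial series of $(1-x)^s$ at degree $\lceil\log^2n\rceil$. Its coefficients grow at most polynomially, so the partial sum is elementary. The remainder is $O(n^{-q})$ for every $q$. ∎

**Lemma 2.** *Assume C1–C2 and $L\to0$, and let $k\in\{n,N\}$. Then $s_k^2$ and $(s_N^2-s_n^2)/\varepsilon$ are simple and bounded below by a positive constant. The third cumulant $\beta$ of $S_k/s_k$ is $O(L)$, and for $|\omega|\le L^{-1/3}$,*

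$$Ee^{i\omega S_k/s_k}=e^{-\omega^2/2}\big\{1+\beta(i\omega)^3/6+O(L^2(\omega^4+\omega^6))\big\}.\tag{5.1}$$

*Under the hypotheses of Theorem 1, $e^{\omega^2/2}Ee^{i\omega Z_k}-1\in\delta\mathcal B$.*

**Proof.** Letting $\omega\to0$ in C2 gives $\operatorname{Var}w_j(X_j)\ge c/n$ for $j>n/2$. This proves the lower bounds.

On a complex disc $|z|\le c/L$, C1 gives $|Pe^{zw_j}-1|\le h/2$. Hence $\log Ee^{zS_k}$ is analytic there and is $O(nh)=O(L^{-2})$. For $r\ge1$, the function $w_j^r/(C^rL^rh)$ is a probe. The $r$-th cumulant of $w_j(X_j)$ is therefore $L^rh$ times a simple functional. This proves the assertions about simplicity, and gives, for each fixed $R$,

$$\log Ee^{zS_k}=\frac{s_k^2z^2}2+\sum_{r=3}^RL^{r-2}v_rz^r+O(L^{-2}|Lz|^{R+1}),$$

with $v_r$ simple. The remainder comes from Cauchy's estimate, on half the disc. Taking $R=3$ yields (5.1).

For $r\ge3$, C4 gives $L^{r-2}\eta^{-r}\le(L/\eta^3)^{r-2}\le\delta$. By (2.1), $e/(C\delta\eta)$ is an atom. Together with Lemma 1, these facts show that

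$$\log Ee^{i\omega Z_k}+\omega^2/2\in\delta\mathcal B.$$

Since $\delta\le n^{-\kappa}$, expanding the exponential proves the last assertion. ∎

**Lemma 3.** *Assume C1–C4. Fix $a\in\mathcal A$, an integer $r\ge1$ and $q>0$. There is an admissible $u$, each of whose moments is bounded by a power of $\log n$, such that*

$$\tilde u\in a(i\eta\omega)^r+\delta\mathcal B+O(n^{-q}).$$

**Proof.** For $|z|\le c/L$, put $\langle u\rangle_z=E(ue^{zS_n})/Ee^{zS_n}$, so that $\tilde u(\omega)=\langle u\rangle_{i\omega/s_n}$. This operation is linear. It is multiplicative on statistics that depend on disjoint sets of observations. For a probe $g$,

$$\langle g(X_j)\rangle_z=P(ge^{zw_j})/Pe^{zw_j}\tag{5.2}$$

is analytic and bounded by $C$. Its $k$-th Taylor coefficient is a fixed polynomial in the quantities $P(gw_j^l)$ and $Pw_j^l$, homogeneous of degree $k$ in $w_j$. By C1, this coefficient is $L^k$ times a simple functional.

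*Estimating an elementary functional.* Let $b=\sum_\alpha c_\alpha\prod_{i\le D}v_{\alpha i}$ be elementary, with atoms of degree $B$. From the unpaired indices in $[1,n/2]$, form $BD$ disjoint blocks of size at least $cn/D$. Assign $B$ blocks to each position $i\le D$. In each product making up $v_{\alpha i}$, replace the $l$-th factor $Pg$ by the mean of $g$ over the $l$-th block assigned to $i$. This defines statistics $\hat v_{\alpha i}$ and

$$\hat b=\sum_\alpha c_\alpha\prod_{i\le D}\hat v_{\alpha i}.$$

A probe satisfies $P|g|^p\le h^{1-p}$. By Rosenthal's inequality, each block mean is thus within $C_pL\sqrt D$ of its expectation in $L_p$. Since $\Lambda L=\delta\eta$, we get $\|\hat v_{\alpha i}\|_p\le1+C_p\delta\eta\sqrt D$. By independence, $\|\hat b\|_p\le2\sum|c_\alpha|$ for large $n$.

The function $\langle\hat v_{\alpha i}\rangle_z$ equals $v_{\alpha i}$ at $z=0$, and it is $O(\Lambda)$ on $|z|\le c/L$. By Schwarz's lemma, its modulus is at most $1+C\delta\eta|z|$. For $k\ge1$, its $k$-th coefficient is $\Lambda L^k$ times a simple functional, and $\Lambda L^k\le(\delta\eta)^k$.

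It follows that $\langle\hat b\rangle_z$ is bounded by $C\sum|c_\alpha|$ on $|z|\le c/(D\delta\eta)$. For each $\alpha$, the $k$-th coefficient of the product over $i$ is a sum of at most $D^k$ terms. Each term is $(\delta\eta)^k$ times a product of atoms and at most $k$ simple functionals. So for fixed $k$, the $k$-th coefficient of $\langle\hat b\rangle_z$ is $(\delta\eta)^k$ times an elementary functional. Cauchy's estimate for the remainder, together with Lemma 1, gives

$$\langle\hat b\rangle_{i\omega/s_n}\in b+\delta\mathcal B.\tag{5.3}$$

*The contrasts.* Split the pairs into $r$ groups of nearly equal size. For the $l$-th group put

$$A_l=\eta^{-1}\sum_{(j,j')}\big(d(X_j)-d(X_{j'})\big),\qquad d=w_j-w_{j'}.$$

By C3, the summands of $A_l$ are independent, centered and $O(L)$, with total variance $O(1)$. Hence $\|A_l\|_p=O(1)$ for every $p$.

Each $d$ is $C\eta Lh$ times a probe $g$. Substitute $w_j=w_{j'}+d$ in the $k$-th coefficient of (5.2), and subtract the corresponding coefficient for $j'$. Every remaining term contains a further factor $d$, so the difference is $\eta L^k$ times a simple functional. Since $nLh=1/L$, we obtain, for fixed $R$,

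$$\langle A_l\rangle_z=\sum_{k=1}^R(L/\eta)^{k-1}v_{lk}\,(\eta z)^k+O(L^{-1}|Lz|^{R+1}),$$

with $v_{lk}$ simple. The first coefficient is

$$v_{l1}=\eta^{-1}\operatorname{Cov}(A_l,S_n)=\eta^{-2}\sum_{(j,j')}\operatorname{Var}d(X_1)\ge c.$$

As $L/\eta\le\delta$, it follows that

$$\langle A_l\rangle_{i\omega/s_n}\in(v_{l1}/s_n)\,i\eta\omega+\delta\mathcal B.\tag{5.4}$$

By Lemma 1, there is an elementary $b$ within $O(n^{-q-1})$ of $as_n^r/(v_{11}\cdots v_{r1})$. Take $u=A_1\cdots A_r\hat b$. Its factors depend on disjoint sets of nonreserved observations, so the moment bounds, (5.3) and (5.4) prove the lemma. ∎

**Lemma 4.** *Assume K1–K2 and $0<\lambda<1$. Let $0\le i\le k/2$, let $V$ be $\sum_{i<j\le k}Y_j$ standardized to mean zero and variance one, and let $\beta=O(L_k)$ be its third cumulant. For large $k$, $\Pr(G_k^c)\le\exp(-cL_k^{-2})$, and the measure $\Pr(V\in dz,\,G_k)$ has a continuous density equal to*

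$$\varphi(z)\{1+\beta(z^3-3z)/6\}+O(L_k^2),$$

*uniformly in $z$, $i$ and $f\in\mathcal F$.*

**Proof.** The marks are independent, and their expected number is at least $(2M)^{-1}kh_k\int\chi$. Chernoff's bound gives the first assertion.

Put $\Psi(\omega)=E[e^{i\omega V}I(G_k)]$. On $|\omega|\le1/L_k$, we may replace $\Psi$ by $Ee^{i\omega V}$ with an exponentially small error. Conditions C1–C2 hold at $n=k$ when the first $i$ summands are replaced by zero. So (5.1) applies on $|\omega|\le L_k^{-1/3}$, and C2 gives the bound $e^{-c\omega^2}$ on the rest of this range.

For $|\omega|>1/L_k$, condition on the set of marked indices. The summands remain independent. By (4.5), the conditional density of a marked $h_jY_j$ lies between two constant multiples of one fixed bounded density. Its characteristic function $\psi_j$ therefore satisfies $\int|\psi_j|^2\le C$ and, for each $c>0$, $\sup_{|\xi|\ge c}|\psi_j(\xi)|\le\varrho(c)<1$.

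The frequency $\omega$ corresponds to $|\xi|\asymp L_k|\omega|$, and on $G_k$ there are at least $cL_k^{-2}$ marks. Apply the Cauchy–Schwarz inequality to two marked factors, and bound the other marked factors by $\varrho$. This gives

$$\int_{|\omega|>1/L_k}|\Psi(\omega)|\,d\omega\le CL_k^{-1}\varrho^{\,cL_k^{-2}-2}.$$

Thus $\Psi$ is within $O(L_k^2)$ of $e^{-\omega^2/2}\{1+\beta(i\omega)^3/6\}$ in $L_1(\mathbf R)$. Fourier inversion completes the proof. ∎
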